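# THE PRICE OF NOT KNOWING THE LAW OF A CONTROLLED RANDOM WALK

Claude

*Autonomous unpublished manuscript*

A random walk on $\mathbb Z^d$, $d\ge2$, is steered to the origin by a rule which accepts or refuses each proposed step, seeing only that step and the present position. We construct a single ordering of $\mathbb Z^d$ such that accepting the moves to earlier points minimizes the expected hitting time from $x$ to within $O(|x|^{1/2})$, for every step law of finite variance which charges the $2d$ unit vectors. The constant depends on the law. No rule achieves a smaller order, even for two specified walks of finite range. Every ordering with convex initial segments loses order $|x|$ for one of two other fixed walks.

*AMS subject classifications.* Primary 60G50; Secondary 90C40, 93E20.

*Key words and phrases.* Controlled random walks, hitting times, universal strategies, regret.

---

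Let $V,V_1,V_2,\dots$ be independent steps with law $\mu$ on $\mathbb Z^d$, $d\ge2$. We call $\mu$ *admissible* if $E|V|<\infty$ and $\mu(\pm e_i)>0$ for $1\le i\le d$. Here $|\cdot|$ is Euclidean length. All laws below are admissible.

We study the control problem of Kesten and Spitzer [7]. A *strategy* $\sigma$ assigns to each $x\ne0$ a go-set $G(x)$ which contains $0$ but not $x$. We put $G(0)=\emptyset$. The controlled walk has $X_{n+1}=X_n+V_{n+1}$ if this point lies in $G(X_n)$, and $X_{n+1}=X_n$ otherwise. Let $T$ be its hitting time of $0$, and let $h_\sigma(x)=E^x_\sigma T$. By Theorem 1 of [7], whose existence part goes back to Strauch [8], some strategy minimizes $h_\sigma$ everywhere. Its value $h$ is finite, and
$$
h(x)=1+E[h(x)\wedge h(x+V)],\qquad x\ne0. \tag{1}
$$

On the line one often need not know $\mu$. Example 1 of [7] shows that $G(x)=\{y:|y|<|x|\}$ is optimal for all symmetric unimodal walks on $\mathbb Z$ at once. In higher dimensions, Example 3 of [7] proves this strategy optimal for simple random walk. We ask how well one strategy can serve many walks when $d\ge2$.

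**DEFINITION 1.** The *regret* of $\sigma$ under $\mu$ is $r^\mu_\sigma(x)=h_\sigma(x)-h(x)\le\infty$. An *ordering* is an enumeration $0=x_0,x_1,x_2,\dots$ of $\mathbb Z^d$. As in Theorem 5 of [7], it defines the strategy $G(x_n)=\{x_0,\dots,x_{n-1}\}$.

An ordering has infinite value at $x_1$ unless $\mu(-x_1)>0$, so some assumption on the support of $\mu$ is unavoidable.

I know of no earlier bounds for this question, but several of the ideas have precedents. Steering by means of the accumulated error goes back to Blackwell [4]. In online allocation with an unknown law, regret $O(n^{1/2})$ is obtained by updating a price vector kept in memory [2]. Our strategies have no memory, and we store the price in the position of the walk across a thin tube. The moving target used for this purpose is that of "pure pursuit" in robotics [6]. Lower bounds of order $n^{1/2}$ are known for non-adaptive selection rules [1], and for the error of the fluid approximation at degenerate points [5]. Theorem 2 also uses degenerate points, but it allows arbitrary dependence on the state and compares with the true optimum.

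Positive constants $c,C$ may depend on $d$ and on the laws considered, but not on the strategy or the starting point. With $a^-=\max(-a,0)$, define
$$
J(p)=E(p\cdot V)^-,\qquad \|x\|=\max\{p\cdot x:J(p)\le1\}.
$$
Admissibility gives $c|p|\le J(p)\le C|p|$. Thus $\|\cdot\|$ is a possibly asymmetric norm, and $p\cdot x\le J(p)\|x\|$.

**LEMMA 1.** *For $p\in\mathbb R^d$ let $\ell_n=p\cdot(X_{n+1}-X_n)+(p\cdot V_{n+1})^-$. Then $\ell_n\ge0$, and whenever $h_\sigma(x)<\infty$,*
$$
J(p)h_\sigma(x)=p\cdot x+E\sum_{n<T}\ell_n. \tag{2}
$$
*In particular $h(x)\ge\|x\|$.*

PROOF. The increment $X_{n+1}-X_n$ is $0$ or $V_{n+1}$, so $\ell_n\ge0$. Sum over $n<T$ and apply Wald's identity. □

Put $\varepsilon(w)=E[\,|V|\min(1,|V|/w)\,]$. This function is positive and decreases to $0$, while $w\varepsilon(w)$ is non-decreasing.

**THEOREM 1.** *There is an ordering $\sigma^*$ of $\mathbb Z^d$, not depending on $\mu$, such that for every admissible $\mu$*
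$$
\|x\|\le h(x)\le h_{\sigma^*}(x)\le\|x\|+C|x|\,\varepsilon(|x|^{1/2}),\qquad x\ne0. \tag{3}
$$
*Hence its regret is $o(|x|)$ for every admissible law, and $O(|x|^{1/2})$ for every admissible law of finite variance.*

**CONSTRUCTION.** Fix $w_*=\max(32,2\sqrt d)$. For each $w=2^iw_*$, $i\ge0$, take a maximal $1/w$-separated set of unit vectors. For each $u$ in this set, form the *tube*
$$
D=\{y:|y-tu|\le w\ \text{ for some } t\in[w^2/16,\,w^2]\}.
$$
By maximality, the tubes of radius $w$ cover the shell $w^2/16\le|y|\le w^2$.

Suppose two tubes of radius $w$ are at distance at most $w$. Since $|tu-t'u'|^2\ge tt'|u-u'|^2$, their directions satisfy $|u-u'|\le48/w$. By comparison of volumes, each tube has fewer than $\chi=97^d$ such neighbours. We can therefore colour the tubes of radius $w$ with colours $1,\dots,\chi$ so that tubes of one colour are more than $w$ apart.

A tube of radius $2^iw_*$ and colour $k$ is given the *rank* $j=i\chi+k$, and we write $w_j$ for this radius. The ball $D_0=\{|y|\le w_*^2/4\}$ has rank $0$. The *home* of a lattice point is the unique set of least rank containing it, and its rank is that of its home. For a tube $D$ with direction $u$ and radius $w$, let
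$$
\varphi_D(y)=\min\{t\in\mathbb R:|y-tu|\le w\},\qquad y\in D.
$$
Since $w\ge32$, we have $0\le\varphi_D\le w^2$. The *height* of $x$ is $\varphi_D(x)$ if its home is the tube $D$, and is $|x|$ if its home is $D_0$.

Order $\mathbb Z^d$ first by rank and then by height, breaking ties arbitrarily. Each rank contains finitely many points, so this is an ordering. It is $\sigma^*$.

If the home of $x$ is a tube $D$ of radius $w$, then $|x|>w^2/4$, since all shorter vectors lie in sets of lower rank. Hence $\varphi_D(x)\ge|x|-w\ge w^2/16$, and
$$
\{y:|y-\varphi_D(x)u|\le w\}\subset D. \tag{4}
$$

The point $x$ lies on the boundary of the ball in (4), and a step into its interior moves the centre toward the origin. The next estimate says that the centre travels at nearly the best possible speed, whatever $\mu$ is and wherever $x$ lies across the tube.

**LEMMA 2.** *Let $w\ge w_*$, and let $u,\nu$ be unit vectors with $\nu\cdot u\ge0$. If $|w\nu+v|<w$, let $\Delta(v)$ be the positive root of $|w\nu+v+\Delta u|=w$. Otherwise let $\Delta(v)=0$. Then, uniformly in $u,\nu,w$,*
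$$
E\Delta(V)\ge c,\qquad \|u\|\,E\Delta(V)\ge1-C\varepsilon(w).
$$

PROOF OF THEOREM 1. Only the last inequality in (3) remains to be shown. Let $L=\max_{|y|=1}\|y\|$, and let $\Lambda$ be a large constant. Define
$$
s_0=\Lambda w_*^4,\qquad s_j=s_{j-1}+3Lw_j+\Lambda w_j^2\varepsilon(w_j).
$$
Put $\Psi_{D_0}(y)=\Lambda|y|^2$. For a tube $D$ of rank $j$, direction $u$ and radius $w$, put
$$
\Psi_D(y)=\big(\|u\|+\Lambda\varepsilon(w)\big)\varphi_D(y)+s_{j-1}+2Lw .
$$
The numbers $\|u\|\varphi_D(y)$ and $\|y\|$ differ by at most $Lw$. Therefore
$$
s_{j-1}+Lw\le\Psi_D(y)-\|y\|\le s_j,\qquad y\in D. \tag{5}
$$
Let $\Psi(y)=\Psi_D(y)$, where $D$ is the home of $y$. Then $0\le\Psi(y)\le\|y\|+s_j$ when $y$ has rank $j\ge0$. By (5), $\Psi(y)\le\Psi_D(y)$ for every tube $D$ containing $y$. We claim that, for large $\Lambda$,
$$
E^x_{\sigma^*}\Psi(X_1)\le\Psi(x)-1,\qquad x\ne0. \tag{6}
$$

If $x\in D_0$, no accepted step increases $|x|$, and some accepted unit step decreases $|x|^2$ by at least $1$. So (6) holds once $\Lambda\min_i\mu(\pm e_i)\ge1$.

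Now let the home of $x$ be a tube $D$ of rank $j$. Write $x=tu+w\nu$ with $t=\varphi_D(x)$. Then $|\nu|=1$ and $\nu\cdot u\ge0$. Consider a proposed move to $y=x+v$.

If $|w\nu+v|<w$, then $y\in D$ by (4), and $\varphi_D(y)=t-\Delta(v)<t$. The move is accepted, and
$$
\Psi(y)-\Psi(x)\le-\big(\|u\|+\Lambda\varepsilon(w)\big)\Delta(v).
$$
Any other accepted move is of one of three kinds.

(a) The rank of $y$ is less than $j$. Then (5) gives $\Psi(y)-\Psi(x)\le L(|v|-w)$.

(b) The home of $y$ is $D$, and its height is at most $t$. Then $\Psi(y)\le\Psi(x)$.

(c) The home of $y$ is another tube of rank $j$, and its height is at most $t$. Then $|v|>w$, and $\Psi(y)-\Psi(x)\le\|y\|-\|x\|+2Lw\le3L|v|$.

In each case the increase is at most $3L|v|1_{\{|v|>w\}}$. By Lemma 2,
$$
E^x_{\sigma^*}\Psi(X_1)-\Psi(x)\le-1+(C+3L-c\Lambda)\varepsilon(w),
$$
where $c,C$ do not depend on $\Lambda$. This proves (6).

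Iterating (6) gives $E(T\wedge n)\le\Psi(x)$ for all $n$. Thus $h_{\sigma^*}(x)\le\|x\|+s_j$ if $x$ has rank $j$. This suffices when $j=0$. For $j\ge1$, recall that each radius accounts for $\chi$ ranks, and that $w\varepsilon(w)$ is positive and non-decreasing. Summing a geometric series gives $s_j\le Cw_j^2\varepsilon(w_j)$. Since $w_j<2|x|^{1/2}$, we obtain (3). □

PROOF OF LEMMA 2. Let $\alpha=\nu\cdot u$. When $\Delta=\Delta(v)>0$, its defining equation reads
$$
\alpha\Delta=-\nu\cdot v-\frac{|v+\Delta u|^2}{2w}.
$$
When $\Delta=0$ we have $(\nu\cdot v)^-\le|v|^2/(2w)$. So for all $v$,
$$
\alpha\Delta\le|v|,\qquad \alpha\Delta+\frac{\Delta^2}{w}\ge(\nu\cdot v)^--\frac{|v|^2}{w}. \tag{7}
$$
Choose a unit step $e$ with $\nu\cdot e\le-d^{-1/2}$. For $v=e$ the right side of the second inequality is at least $\beta=1/(2\sqrt d)$. Hence
$$
\Delta(e)\ge\min\{\beta/(2\alpha),\ (\beta w/2)^{1/2}\}\ge\beta/2,
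$$
with $\beta/0=\infty$. This proves the first assertion.

It also provides $\alpha_0>0$ and $w'<\infty$, depending only on $\mu$, such that $\|u\|\mu(e)\Delta(e)\ge1$ whenever $\alpha\le\alpha_0$ and $w\ge w'$. If $w<w'$, the second assertion is trivial with $C=1/\varepsilon(w')$.

There remains the case $\alpha>\alpha_0$. Here $0\le\Delta\le|v|/\alpha_0$, so (7) yields
$$
\alpha\Delta(v)\ge(\nu\cdot v)^--\min\{|v|,\,C|v|^2/w\}.
$$
Thus $\alpha E\Delta(V)\ge J(\nu)-C\varepsilon(w)$. Multiply by $\|u\|/\alpha$ and use $\alpha\le J(\nu)\|u\|$. □

For the lower bounds we use the directions in which a walk has no steps to spare.

**DEFINITION 2.** Let $\mu$ have finite range, and let $p$ be orthogonal to no nonzero point of its support. The *corner* of $\mu$ determined by $p$ is the pair $(A,z)$, where
$$
A=\{v:\mu(v)>0,\ p\cdot v<0\},\qquad z=-\sum_{v\in A}\mu(v)v.
$$
A corner $(A,z)$ of $\mu$ *conflicts* with a corner $(A',z')$ of $\mu'$ if $z$ is a positive multiple of $z'$ and some unit step belongs to $A\setminus A'$.

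**THEOREM 2.** *Consider admissible laws of finite range.*

(i) *Every corner of every such law conflicts with a corner of some symmetric such law.*

(ii) *Suppose the corner $(A,z)$ of $\mu$ conflicts with a corner of $\mu'$. Let $x\to\infty$ through lattice points at bounded distance from the ray $\{tz:t>0\}$, and let $\sigma$ be any strategy, which may vary with $x$. Then*
$$
\frac{r^\mu_\sigma(x)}{|x|^{1/2}}\to0\qquad\text{implies}\qquad\frac{r^{\mu'}_\sigma(x)}{|x|^{1/2}}\to\infty .
$$

Passing to subsequences, we obtain two forms of the sharpness of Theorem 1.

**COROLLARY 1.** *For $\mu,\mu'$ as in (ii) there is $c>0$ such that*
$$
\max\{r^\mu_\sigma(x),\,r^{\mu'}_\sigma(x)\}\ge c|x|^{1/2}
$$
*for all strategies and all sufficiently large $x$ within distance $\sqrt d$ of the ray.*

**COROLLARY 2.** *A strategy whose regret is $O(|x|^{1/2})$ for each admissible law of finite range has regret $o(|x|^{1/2})$ for none of them.*

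Part (i) rests on the freedom to prescribe a corner.

**LEMMA 3.** *Suppose $p$ is orthogonal to no nonzero lattice point, and $p\cdot y_1>0$, $p\cdot y_2>0$. There is a symmetric admissible law of finite range whose corner $(A,z)$ at $p$ has $z$ a positive multiple of $y_1$, and has $y_2$ interior to the cone generated by $-A$.*

PROOF. Choose a finite set $W\subset\{v\in\mathbb Z^d:p\cdot v>0\}$ whose cone has $y_1,y_2$ in its interior. For this, surround each $y_i$ by a small simplex with rational vertices and clear denominators. Enlarge $W$ within the half-space to contain one of $\pm e_i$ for each $i$.

For small $\delta>0$ the point $y_1-\delta\sum_{v\in W}v$ is still in the cone. Hence $y_1=\sum_{v\in W}\lambda_vv$ with all $\lambda_v>0$. Take $\mu(v)=\mu(-v)$ proportional to $\lambda_v$. □

For part (ii), fix a corner $(A,z)$ of $\mu$, determined by $p$. Let
$$
\xi_n=V_n1_{\{V_n\in A\}},\qquad S_n=x+\xi_1+\dots+\xi_n .
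$$
This is the walk which accepts exactly the steps in $A$. Its drift is $-z$, and $p\cdot z=J(p)>0$. The law of $\xi_1$ charges $0$ and one of $\pm e_i$ for each $i$. It is therefore strongly aperiodic on $\mathbb Z^d$, with nonsingular covariance.

Say that step $n$ of the controlled walk is a *mistake* if $X_n-X_{n-1}\ne\xi_n$. Each mistake adds to $X_n-S_n$ an element of the finite set
$$
F=(-A)\cup\{v\notin A:v\ne0,\ \mu(v)>0\},
$$
and $p\cdot f>0$ for all $f\in F$. For $k\ge1$, let $X^{(k)}$ follow $X$ up to and including its $k$th mistake, and have increments $\xi_n$ from then on.

We need two estimates. The first says that small regret permits few mistakes. The second says that few mistakes have little effect on the time spent in a set, however irregular the set may be.

**LEMMA 4.** *Let $x=Rz+O(1)$, with $R\to\infty$ along a sequence, and let $\sigma$ depend on $R$. Let $M$ be the number of mistakes in the first $\lfloor R/2\rfloor$ steps. If $r^\mu_\sigma(x)=O(\sqrt R)$, then $M/\sqrt R$ is bounded in probability. If $r^\mu_\sigma(x)=o(\sqrt R)$, then $M/\sqrt R\to0$ in probability.*

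**LEMMA 5.** *For every finite $B\subset\mathbb Z^d$, every starting point and all $m,k\ge1$,*
$$
\sum_{n<m}P(S_n\in B)\le C|B|^{2/(d+1)}, \tag{8}
$$
$$
\Big|\sum_{n<m}P(X^{(k)}_n\in B)-\sum_{n<m}P(S_n\in B)\Big|\le Ck|B|^{1/(d+1)}. \tag{9}
$$

We also use the lattice local limit theorem ([3], Section 22). If $\pi_n$ is the law of $\xi_1+\dots+\xi_n$, and $\gamma$ is the centred normal density with the covariance of $\xi_1$, then
$$
\sup_y\big|n^{d/2}\pi_n(y)-\gamma\big((y+nz)/\sqrt n\big)\big|\to0. \tag{10}
$$

PROOF OF THEOREM 2. (i) Since $d\ge2$, the half-space $\{p':p'\cdot z>0\}$ lies in no closed orthant. It thus contains a vector $p'$, orthogonal to no nonzero lattice point, with $p_i'p_i<0$ for some $i$. Apply Lemma 3 to $p'$ and $y_1=y_2=z$. One of $\pm e_i$ then lies in $A\setminus A'$.

(ii) Write $z=\lambda z'$ and $x=Rz+O(1)$, and take a unit step $e\in A\setminus A'$. If the assertion fails, then along a subsequence
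$$
r^\mu_\sigma(x)=o(\sqrt R),\qquad r^{\mu'}_\sigma(x)=O(\sqrt R).
$$
For fixed $K$, let $\Pi$ be the set of lattice points within $K\sqrt R$ of the segment $\{tz:2R/3\le t\le5R/6\}$. Then $|\Pi|=O(R^{(d+1)/2})$. Let
$$
B=\{y\in\Pi:y+e\notin G(y)\}
$$
be the part of $\Pi$ where $e$ is refused. We first show that, for every $K$,
$$
|B|=o(R^{(d+1)/2}). \tag{11}
$$

Run the walk with law $\mu$, and put $m=\lfloor R/2\rfloor$. By Lemma 4 there are integers $k=o(\sqrt R)$ with $P(M\ge k)\to0$. In particular $EM=o(R)$. Each visit to $B$ is followed by a mistake with probability at least $\mu(e)$, so
$$
\sum_{n<m}P(X_n\in B)\le EM/\mu(e)=o(R).
$$
With probability tending to one, $X^{(k)}$ and $X$ agree up to time $m$. The corresponding sum for $X^{(k)}$ is therefore $o(R)$, and by (9) so is the sum for $S$.

On the other hand, let $y\in\Pi$ be within $K\sqrt R$ of the point $tz$ of the segment. By (10), $P(S_n=y)\ge c_KR^{-d/2}$ whenever $|n-(R-t)|\le\sqrt R$ and $R$ is large. All these $n$ are less than $m$. Hence
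$$
\sum_{n<m}P(S_n\in B)\ge c_K|B|R^{-(d-1)/2},
$$
which proves (11).

Now run the same strategy with law $\mu'$, marking all objects with a prime. We have $x=\lambda Rz'+O(1)$. Put $m'=\lfloor\lambda R/2\rfloor$. By Lemma 4 and Kolmogorov's inequality there is a constant $K_1$ such that, with $k'=\lceil K_1\sqrt R\rceil$, the event
$$
H=\Big\{M'<k',\ \ \max_{n\le m'}|S'_n-(\lambda R-n)z'|\le K_1\sqrt R\Big\}
$$
has probability at least $1/2$. On $H$ we have $|X_n'-S_n'|\le Ck'$ for $n\le m'$. So we can fix $K$ such that, on $H$, $X'_n\in\Pi$ for $\lambda R/6\le n\le\lambda R/3$. Then
$$
\sum_{n<m'}P(X'_n\in\Pi,\ H)\ge\lambda R/12-1. \tag{12}
$$

By (8), (9) and (11), the contribution of $B$ to this sum is at most
$$
C|B|^{2/(d+1)}+Ck'|B|^{1/(d+1)}=o(R).
$$
At a point of $\Pi\setminus B$ the step $e$ is accepted, which is now a mistake. The expected number of visits to $\Pi\setminus B$ before the $k'$th mistake is thus at most $k'/\mu'(e)=O(\sqrt R)$. These two bounds contradict (12). □

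PROOF OF LEMMA 4. For every $q\in\mathbb R^d$,
$$
J(q)-q\cdot z=\sum_{v\in A}\mu(v)(q\cdot v)^++\sum_{v\notin A}\mu(v)(q\cdot v)^-\ge0,
$$
with equality exactly when $q\cdot f\ge0$ for all $f\in F$. Hence $\|z\|=1$, and the face of the polytope $\{J\le1\}$ on which $q\cdot z$ is largest is
$$
Q=\{q:q\cdot z=1,\ q\cdot f\ge0\text{ for all }f\in F\}.
$$
Let $q_1,\dots,q_l$ be its vertices, and put $\Phi(y)=\max_iq_i\cdot y$. Then $\Phi(y)\le\|y\|$, with equality in an open cone around $z$. Moreover $\Phi(y+f)\ge\Phi(y)$ for $f\in F$.

Let $m=\lfloor R/2\rfloor$ and $n=\lfloor R-R^{2/3}\rfloor$. By Hoeffding's inequality, outside an event of probability $o(1/R)$,
$$
\max_{j\le n}|S_j-(R-j)z|\le R^{3/5}.
$$
For large $R$ this implies $\|S_n\|=\Phi(S_n)$. It also implies $p\cdot X_j\ge p\cdot S_j>0$ for $j\le n$, so that $T>n$. The Markov property and Lemma 1 now give
$$
h_\sigma(x)=E(T\wedge n)+Eh_\sigma(X_n)\ge n+E\Phi(X_n)-o(1).
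$$
By (1), $h(y)\le1+Eh(y+\xi_1)$ for all $y$. Iterating this and applying Theorem 1,
$$
h(x)\le n+Eh(S_n)\le n+E\Phi(S_n)+O(R^{1/3}).
$$
Put $Y=X_m-S_m$, a sum of $M$ elements of $F$. Then $\Phi(X_n)\ge\Phi(S_n+Y)\ge\Phi(S_n)$, and so
$$
E[\Phi(S_n+Y)-\Phi(S_n)]\le r^\mu_\sigma(x)+O(R^{1/3}), \tag{13}
$$
with a nonnegative integrand.

Since $p/J(p)\in Q$, we have $\max_iq_i\cdot Y\ge cM$. Let $O_i$ be the set of $y$ such that $q_i\cdot y>q_j\cdot y$ for all $j\ne i$. It is a nonempty open cone, invariant under translation by multiples of $z$. When $S_n\in O_i$, the integrand in (13) is at least $q_i\cdot Y$.

Fix $K$, and let $H_K=\{|S_m-(R-m)z|\le K\sqrt R\}$. Each $O_i$ contains a closed ball of radius $K+1$, with centre $y_i$, say. On $H_K$ we have $S_n\in O_i$ as soon as
$$
\big|R^{-1/2}\big(S_n-S_m+(n-m)z\big)-y_i\big|\le1 .
$$
This event is independent of the first $m$ steps. By the central limit theorem, its probability is at least some $c_K>0$ for all $i$ and all large $R$. Condition on the first $m$ steps, and choose $i$ to maximize $q_i\cdot Y$. Then (13) yields
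$$
c\,c_K\,E[M;H_K]\le r^\mu_\sigma(x)+O(R^{1/3}).
$$
Chebyshev's inequality gives $P(H_K)\ge1-C/K^2$ for large $R$. Since $K$ is arbitrary, both assertions follow. □

PROOF OF LEMMA 5. We begin with two standard bounds:
$$
\sum_y|\pi_n(y+f)-\pi_n(y)|\le C(n+1)^{-1/2},\qquad f\in F, \tag{14}
$$
$$
\sum_{n\ge j}\pi_n(y)\le Cj^{-(d-1)/2},\qquad j\ge1. \tag{15}
$$

For (14) it suffices to treat translation by a unit step $e\in A$. The law of $\xi_1$ is a mixture which gives positive weight to a fair choice between $0$ and $e$. Condition on which steps use this choice. If there are $s$ of them, the binomial law gives the bound $C(s+1)^{-1/2}$. Averaging over $s$ gives (14).

For (15), note that $\sup_y\pi_n(y)\le Cn^{-d/2}$ by (10). If $n$ steps sum to $y$, then one of the two halves of the sum deviates from its mean by at least $|y+nz|/2$. Apply Hoeffding's inequality to that half and the uniform bound to the other. This gives
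$$
\pi_n(y)\le Cn^{-d/2}\exp(-c|y+nz|^2/n).
$$
Since $z\ne0$, the sum over $j\le n<2j$ is at most $Cj^{-(d-1)/2}$. Summing over dyadic blocks proves (15), because $d\ge2$.

We may assume $B\ne\emptyset$. Let $g_s(y)=\sum_{n<s}\pi_n(B-y)$ and $j=\lceil|B|^{2/(d+1)}\rceil$. By (15),
$$
g_s(y)\le j+C|B|j^{-(d-1)/2}\le Cj
$$
for all $s,y$. This proves (8). Next,
$$
|g_s(y+f)-g_s(y)|\le C\sqrt j,\qquad f\in F. \tag{16}
$$
For $s\le j$ this follows by summing (14). For $s>j$, write $g_s(y)=g_j(y)+\sum_a\pi_j(a)g_{s-j}(y+a)$. By (14), translation by $f$ changes the last sum by at most $Cj^{-1/2}\sup g_{s-j}\le C\sqrt j$.

Finally, $g_s(y)=1_B(y)+Eg_{s-1}(y+\xi_1)$, and $\xi_{n+1}$ is independent of $X^{(k)}_n$. Telescoping gives
$$
g_m(x)-\sum_{n<m}P(X^{(k)}_n\in B)
=E\sum_{n<m}\Big[g_{m-n-1}(X^{(k)}_n+\xi_{n+1})-g_{m-n-1}(X^{(k)}_{n+1})\Big].
$$
At most $k$ terms on the right are nonzero, and each is bounded by (16). This proves (9). □

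Some irregularity like that of $\sigma^*$ is needed even for regret $o(|x|)$. Call an ordering *convex* if no point lies in the convex hull of its predecessors. This includes every ordering whose initial segments are intersections of $\mathbb Z^d$ with convex sets.

**THEOREM 3.** *There are symmetric admissible laws $\mu_1,\mu_2$ of finite range, and $c>0$, such that for every convex ordering $\sigma$ and all large integers $R$,*
$$
\max\{r^{\mu_1}_\sigma(Re_1),\ r^{\mu_2}_\sigma(Re_2)\}\ge cR .
$$

PROOF. Obtain $\mu_1$ and its corner $(A,z)$ from Lemma 3, with $p_2>p_1>0$, $y_1=e_1$ and $y_2=e_2-e_1$. Obtain $\mu_2$ and its corner by exchanging the first two coordinates. Fix $0<\eta<1/2$ such that the closed ball of radius $2\eta$ about $e_2-e_1$ lies in the cone generated by $-A$.

Suppose both regrets are at most $\delta R$. For the law $\mu_1$ we have $p\cdot e_1=J(p)\|e_1\|$. So (2) and (3) give, for the walk started at $Re_1$,
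$$
E\sum_{n<T}\ell_n\le C(\delta R+\sqrt R).
$$
Call $y$ *good* if $y+A\subset G(y)$. At a nonzero point which is not good, the conditional expectation of $\ell_n$ is at least $c$. The walk stays within $\eta R$ of $Re_1$ for at least $\eta R/C$ steps. Hence, if $\delta$ is small and $R$ is large, there is a good point $y$ within $\eta R$ of $Re_1$. In the same way there is a point $y'$ within $\eta R$ of $Re_2$ which is good for $\mu_2$.

By the choice of $\eta$, $y'-y=-\sum_{a\in A}\lambda_aa$ with $\lambda_a\ge0$. Thus
$$
y=\frac{y'+\sum_a\lambda_a(y+a)}{1+\sum_a\lambda_a}.
$$
All the points $y+a$ precede $y$, so convexity forbids $y'$ to precede $y$. By symmetry $y$ cannot precede $y'$. Since $y\ne y'$, this is a contradiction. □

**EXAMPLE 1.** Let $\mu$ be simple random walk, and let $\mu'$ be uniform on $\pm e_1,\dots,\pm e_d,\pm b$, where $b=(1,\dots,1)+2e_2$. Start from $x=(R,\dots,R)$, with $R$ large. Every strategy has regret at least $c\sqrt R$ for one of these two walks. The strategy $G(x)=\{y:|y|<|x|\}$, which is optimal for $\mu$ by [7], has regret at least $cR$ for $\mu'$.

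PROOF. The corner of $\mu$ at $p=(1,\dots,1)$ has $A=\{-e_1,\dots,-e_d\}$ and $z=(1,\dots,1)/(2d)$. Let $p'$ have second coordinate $-1/4$ and all other coordinates $1$. The corner of $\mu'$ at $p'$ has
$$
A'=\{-e_i:i\ne2\}\cup\{e_2,-b\},\qquad z'=(1,\dots,1)/(d+1).
$$
These corners conflict through the step $-e_2$, so Corollary 1 applies.

The distance-decreasing strategy accepts $-e_2$ while the second coordinate is positive, which is the case for at least $R/3$ steps. Under $\mu'$, each of these steps contributes at least $1/(8d+8)$ to the expectation in (2), taken with $p'$. Since $p'\cdot x=J(p')\|x\|$ for this law, we get $h_\sigma(x)\ge\|x\|+cR$. Now use (3). □

**EXAMPLE 2.** For the same two walks, a controller with one bit of memory has bounded regret. The loss of order $|x|^{1/2}$ in Example 1 is therefore due to the Markov character of the strategies.

PROOF. Follow an optimal strategy for $\mu$ until one of $\pm b$ has been proposed, and an optimal strategy for $\mu'$ afterwards. Under $\mu$ nothing is lost. Under $\mu'$ the switch occurs after a time with mean $d+1$. By (1) and symmetry, each step changes the optimal value for $\mu'$ by at most $2d+2$. The regret is therefore at most $(d+1)(2d+3)$. □
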